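\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ot}{\widetilde{o}}
\newcommand{\Zt}{\widetilde{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Memory Capacity of Jointly Trained Autoencoders:\\ A Sharp Width Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoencoder trained to zero loss often acts as an associative memory: iterating it on a corrupted training sample restores the sample. Experiments show that this ability depends on the width of the network. Existing theory treats a single sample or infinite width, and leaves open how many neurons are needed to store $n$ samples.

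We answer this question for two-layer ReLU autoencoders and $n=d^{s}$ random unit vectors in $\R^d$, where $s>1$ is not an even integer. Both layers are trained by gradient descent, starting from a Gaussian encoder and a zero decoder. The answer depends on how the $m$ encoder neurons are drawn:
\begin{enumerate}
\item With \emph{independent} neurons there is a sharp threshold at $m=c_s\,n^2/d$, with $c_s$ explicit. Above it every sample is an attractor. Below it the samples are still fitted exactly, but all of them are linearly unstable. For $s<2$ the resulting capacity is $(\frac12-\frac1\pi+o(1))\sqrt{md}$.
\item With neurons drawn in \emph{antipodal} pairs this threshold disappears. For $s<2$ the capacity becomes $m^{1-o(1)}$, and no choice of weights achieves a larger exponent.
\end{enumerate}
The threshold arises because training ties the decoder to the encoder. The trained network inherits the finite-width error of a random weight-tied autoencoder, and its Jacobian at each sample is close to a shifted Gaussian orthogonal ensemble (GOE) matrix.
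\end{abstract}

\section{Introduction}

An associative memory stores patterns as attractors of a dynamical system. Since the work of Hopfield \cite{hopfield}, the first question asked of any such model has been its capacity: how many random patterns can a network of a given size store? Radhakrishnan, Belkin and Uhler \cite{rbu} discovered that ordinary over-parameterized autoencoders are associative memories. The reconstruction loss only asks that the samples be fixed points, yet gradient descent frequently makes these fixed points attracting. Their experiments also show that fitting the data is not enough, and that the number of attractors grows with the width.

The theory of this phenomenon does not yet reach the capacity question. In \cite{rbu} attraction is proved for one sample under a rank-one initialization, and the case of many samples is left open. The authors mention the neural tangent kernel as a possible route, with the drawback that it concerns infinitely wide networks. Jiang and Pehlevan \cite{jp} took this route for sigmoid autoencoders and found attractors when the inputs have large norm. Iatropoulos et al.\ \cite{ibg} designed kernels whose interpolants store many patterns, and Berlyand et al.\ \cite{berlyand} studied fixed points of untrained autoencoders. Closest in spirit to our result, Cohen and Lengyel \cite{cl} predicted an all-or-none loss of stability below the interpolation capacity. Their model is a recurrent network without a hidden layer, and their prediction rests on a Gaussian approximation of its Jacobian. To our knowledge, no threshold in the width has been established for a trained autoencoder.

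Our starting point is the work of Nguyen, Wong and Hegde \cite{nwh}, which concerns the training loss and does not study the iterated map. Their key idea is that joint training can be controlled through the kernel of the decoder alone. This kernel is Lipschitz in the Frobenius norm of the encoder, so activation patterns need not be tracked during training. They also note, as a degeneracy, that an untrained \emph{weight-tied} autoencoder of width $m$ already computes the identity, with mean squared error $(2d+3)/m$. We show that training an untied autoencoder leads to this degenerate network, and that its error of order $\sqrt{d/m}$ determines the capacity.

\paragraph{Our contributions.} We consider $n$ uniformly random unit vectors in $\R^d$, with $n$ polynomial in $d$.
\begin{enumerate}
\item First, we show that gradient descent on both layers converges linearly at widths well below $n^2/d$, and that the limit is approximately weight-tied.
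\item Next, we compute the Jacobian of the limit at every sample. It consists of a contraction of order $d/n$ and a GOE matrix with norm of order $\sqrt{d/m}$.
\item We deduce a sharp threshold in the width, including its constant. Above the threshold, every sample is recalled from arbitrary corruptions of size up to $(\log d)^{-5}$.
\item Finally, we show that pairing the initial neurons as $(w,-w)$ removes the GOE term. For $n$ below $d^2$ this gives the optimal capacity, up to a factor $d^{o(1)}$.
\end{enumerate}

\paragraph{Techniques.} The Jacobian is close to the identity, so stability is decided by lower-order terms. These have to be computed in spectral norm and at small widths. For comparison, on random data the joint-training bound of \cite{nwh} is of order $n^4/d^2$, the square of our threshold. The proof has three ingredients:
\begin{enumerate}[label=(\roman*)]
\item The identity $2\max(z,0)=z+|z|$ gives an exact decomposition of the minimum-norm decoder into a weight-tied part and a correction.
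\item The features $|w^\top x|$ do not see the sign of a sample or of a neuron. These signs remain available as fresh randomness, even after the kernel matrix has been inverted.
\item We follow the decoder-kernel argument of \cite{nwh} (see also \cite{qnguyen}), but bound the trajectory length through the dual coefficients of the interpolant instead of the initial loss.
\end{enumerate}
We also use the fact, due to Ghorbani, Mei, Misiakiewicz and Montanari \cite{gmmm,mmm}, that the high-degree part of a kernel on the sphere acts as a ridge penalty. Appendix~\ref{app:conc} proves the version we need, which includes derivatives.

\section{Overview of main results}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $B_S$ for the columns of $B$ indexed by $S$. Scalar functions act entrywise. All limits are taken as $d\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. Constants $C,c>0$ do not depend on $d$ and may change from line to line.

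We write $a=\Ot(b)$ if $|a|=O(b\log^k d)$ for \emph{some} fixed $k$. We write $a=\ot(b)$, or $a\ll b$, if $|a|=O(b\log^{-k}d)$ for \emph{every} fixed $k$. Thus $\ot(1)$ absorbs logarithmic factors and is preserved by positive powers. For matrices this notation refers to the spectral norm. For random quantities it denotes a deterministic bound that holds w.h.p., uniformly over all samples and inputs involved.

\subsection{Two-layer autoencoders}

Let $X=[x_1,\dots,x_n]$ have independent columns, uniform on the unit sphere of $\R^d$. With $\phi(z)=\max(z,0)$, the autoencoder and its loss are
\[
f(x)=\frac{2}{\sqrt m}A\,\phi(W^\top x),\qquad L(W,A)=\frac12\sum_{i=1}^n\norm{x_i-f(x_i)}^2,
\]
where $W,A\in\R^{d\times m}$. We run gradient descent on $(W,A)$ with one step size $0<\eta\le 1/(3n)$ and any convention $\phi'(0)\in[0,1]$. We take $A(0)=0$ and draw $W(0)=[w_1,\dots,w_m]$ independently of $X$, in one of two ways:
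\begin{itemize}
\item \textbf{Independent case:} $w_1,\dots,w_m$ are independent $\mathcal N(0,I)$ vectors.
\item \textbf{Antipodal case:} $m$ is even, $w_1,\dots,w_{m/2}$ are independent $\mathcal N(0,I)$ vectors, and $w_{r+m/2}=-w_r$.
\end{itemize}
The following assumptions are in force throughout.

\begin{Assumption}\label{as:n}
There is a fixed even integer $\ell\ge0$ such that $d^{\max(\ell,1)}\ll n\ll d^{\ell+2}$.
\end{Assumption}

\begin{Assumption}\label{as:m}
The width satisfies $\max(n,\,n^{3/2}/d)\ll m\le d^{O(1)}$.
\end{Assumption}

Assumption~\ref{as:n} covers $n=d^{s+o(1)}$ for every $s>1$ that is not an even integer. Since $\max(n,n^{3/2}/d)\ll n^2/d$, Assumption~\ref{as:m} allows widths far on either side of the threshold.

Expand $|t|=\sum_k c_kh_k(t)$ in the orthonormal Hermite polynomials; only even $k$ occur. For unit vectors $x,y$ and $w\sim\mathcal N(0,I)$ we have $\E|w^\top x||w^\top y|=\kappa(x^\top y)$, where
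\[
\kappa(t)=\sum_k c_k^2t^k=\frac2\pi\Bigl(\sqrt{1-t^2}+t\arcsin t\Bigr)=\frac2\pi+\frac{t^2}{\pi}+\frac{t^4}{12\pi}+\cdots
\]
and $\kappa(1)=\kappa'(1)=1$. Define
\begin{equation}\label{eq:constants}
\gamma=\sum_{k>\ell}c_k^2,\qquad \sigma^2=\sum_{k>\ell}k\,c_k^2,\qquad m_*=\frac{4\sigma^2}{\gamma^2}\cdot\frac{n^2}{d}.
\end{equation}
For $\ell=0$ this gives $\gamma=1-2/\pi$, $\sigma=1$ and $m_*\approx30.3\,n^2/d$. For $\ell=2$ it gives $\gamma=1-3/\pi$, $\sigma^2=1-2/\pi$ and $m_*\approx716\,n^2/d$.

\subsection{Recall dynamics}

A ReLU network without biases is positively homogeneous, so it can only restore the direction of a sample. We therefore iterate the map $F(x)=f(x)/\norm{f(x)}$ on the sphere; note that $F^t(x)$ is the direction of $f^t(x)$. An \emph{attractor} is an asymptotically stable fixed point of $F$.

Suppose $f(x_i)=x_i$, and put $P_i=I-x_ix_i^\top$. A \emph{Jacobian of $F$ at $x_i$} is a map $P_iJP_i$ on $x_i^\perp$, where $J$ is the matrix of a linear piece of $f$ whose closure contains $x_i$. There is only one, unless $x_i$ lies on the kink of some neuron. We call $x_i$ \emph{linearly unstable} if every Jacobian at $x_i$ has an eigenvalue outside the closed unit disc. This is the eigenvalue test used in \cite{rbu,jp}.

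\begin{Theorem}[Informal version of Theorems \ref{thm:gd} and \ref{thm:threshold}]
In the independent case, w.h.p.\ gradient descent converges linearly to a network that fits all samples. If $m\ge(1+\epsilon)m_*$, every sample is an attractor. If $m\le(1-\epsilon)m_*$, every sample is linearly unstable.
\end{Theorem}

For $d\ll m\ll d^3$ the transition therefore occurs at $n=(\frac12-\frac1\pi+o(1))\sqrt{md}$. The capacity is proportional to the square root of the number of parameters.

\begin{Theorem}[Informal version of Theorem \ref{thm:antipodal} and Lemma \ref{lem:count}]
In the antipodal case, w.h.p.\ every sample is an attractor at all widths allowed by Assumption~\ref{as:m}. For $d\ll n\ll d^2$ this only requires $m\gg n$, whereas any choice of weights requires $m\ge(\frac12-o(1))n$.
\end{Theorem}

\paragraph{Comparisons with existing work.} Table~\ref{tab} lists results on attractors of trained autoencoders. The earlier results concern other activations and initializations, and do not relate the width to the number of samples.

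\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Samples & Width & Matching converse\\
\hline\hline
\cite{rbu} & one & finite, rank-one initialization & --\\
\hline
\cite{jp} & several, of large norm & infinite & --\\
\hline
This work, independent & Assumption \ref{as:n} & $(1+\epsilon)m_*$ & at $(1-\epsilon)m_*$\\
\hline
This work, antipodal & $d\ll n\ll d^2$ & $n\,d^{o(1)}$ & up to $d^{o(1)}$\\
\hline
\end{tabular}
\caption{Widths at which training makes the samples attractors. The threshold $m_*$ is defined in \eqref{eq:constants}.}
\label{tab}
\end{table}

\begin{Remark}[Scope]
We do not treat $n=\Ot(d)$, nor the windows where $n$ is within logarithmic factors of an even power of $d$. With our initialization and scaling the encoder moves little, so the results belong to the kernel regime. The meaning of the converse at a kink is discussed in Remark~\ref{rem:kink}.
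\end{Remark}

\section{The Decoder Kernel}

We treat the two initializations together. Set
\[
\nu=\begin{cases}\sqrt{d/m}&\text{in the independent case,}\\ 0&\text{in the antipodal case,}\end{cases}
\qquad\qquad \rho=\frac dn+\nu .
\]
Our goal is to compute the trained Jacobian up to an error $o(\rho)$. We use the standard estimates of Lemma~\ref{lem:basic} freely, in particular $\norm{X}^2\le 2n/d$.

\subsection{Odd and even features}

Let $U=W(0)/\sqrt m$ and $\Psi=|U^\top X|$. The initial feature matrix and the decoder kernel are
\[
\Phi=2\phi(U^\top X)=U^\top X+\Psi,\qquad H=\Phi^\top\Phi .
\]
Let $M=\Psi^\top\Psi$, let $\Psi^\dagger$ be the pseudoinverse of $\Psi$, and let $\Pi=\Psi\Psi^\dagger$ be the projection onto its range. Call $x$ \emph{generic} if $U^\top x$ has no zero entry. Almost surely all samples are generic. At a generic point, the map $x\mapsto|U^\top x|$ has Jacobian
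\[
Z(x)=\diag\bigl(\sgn(U^\top x)\bigr)U^\top .
\]
We also need the high-degree tangential part of $Z(x_i)$, namely
\[
\Zt_i=\diag\bigl(\chi(W(0)^\top x_i)\bigr)U^\top P_i,\qquad \chi(t)=\sgn(t)-\sum_{k\le\ell}c_kh_k'(t).
\]
The function $\chi$ is odd. Since $h_k'=\sqrt k\,h_{k-1}$, its Gaussian variance is $\sigma^2$. For $\ell=0$ we simply have $\chi=\sgn$.

\begin{Lemma}\label{lem:conc}
W.h.p., the following hold for all $i$:
\begin{enumerate}[label=(\roman*)]
\item $UU^\top=I+\ot(1)$ and $\norm{U\Pi}=\Ot(\nu\sqrt{n/d})=\ot(1)$;
\item $M\succeq\frac\gamma2I$ and $\frac\gamma2I\preceq H\preceq2nI$;
\item $\Sigma:=XM^{-1}X^\top=\frac{n}{\gamma d}(I+\ot(1))$;
\item $\norm{\Zt_i}\le2$, \ $\Psi^\dagger Z(x_i)=e_ix_i^\top+\ot(1)$, \ and \ $(I-\Pi)Z(x_i)=\Zt_i+\ot(1)$.
\end{enumerate}
\end{Lemma}

We prove this lemma in Appendix~\ref{app:conc}.

\subsection{Random signs}

The errors in Lemma~\ref{lem:conc}(iv) will be multiplied by $X$ and by $U$. Bounding these products by products of norms would lose a power of $d$. The next lemma reduces the loss to a logarithm. Its proof uses the block decomposition of Krahmer and Ward \cite{kw}.

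\begin{Lemma}\label{lem:signs}
Fix $B\in\R^{d\times N}$ and let $\beta=\max_{|S|\le d}\norm{B_S}$. Fix a family $\mathcal V$ of $e^{O(d\log d)}$ matrices, each with $N$ rows and at most $d$ columns. If $s$ is uniform on $\{\pm1\}^N$, then with probability at least $1-e^{-d}$,
\[
\norm{B\diag(s)V}\le C\beta\sqrt{\log d}\,\norm V\qquad\text{for all }V\in\mathcal V .
\]
\end{Lemma}

\begin{proof}
Fix unit vectors $y\in\R^N$ and $u\in\R^d$, and let $b_j$ be the columns of $B$. Order the coordinates by decreasing $|y_j|$ and cut them into consecutive blocks $S_0,S_1,\dots$ of size $d$, the last possibly smaller. In the sum $u^\top B\diag(s)y=\sum_js_j(u^\top b_j)y_j$, the block $S_0$ contributes at most $\beta$. For the other blocks,
\[
\sum_{k\ge1}\sum_{j\in S_k}(u^\top b_j)^2y_j^2\le\beta^2\sum_{k\ge1}\norm{y_{S_k}}_\infty^2\le\frac{\beta^2}{d}\sum_{k\ge1}\norm{y_{S_{k-1}}}^2\le\frac{\beta^2}{d}.
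\]
By Hoeffding's inequality, the sum exceeds $\beta(1+t)$ with probability at most $e^{-dt^2/2}$. Let $u$ range over a $\frac12$-net of the unit sphere of $\R^d$, and let $y$ range over a $\frac12$-net of the unit sphere in the range of each $V$. This gives at most $25^d|\mathcal V|$ pairs. Take $t=C\sqrt{\log d}$ and a union bound. Passing from the nets to the spheres costs a factor $4$.
\end{proof}

\begin{Corollary}\label{cor:signs}
W.h.p., for all generic $x$, all $i$, and all $S\subset[m]$ with $|S|\le d$:
\begin{enumerate}[label=(\roman*)]
\item $\norm{XV}\le C\log d\,\norm V$ for $V=\Psi^\dagger Z(x)-e_ix_i^\top$;
\item $\norm{UV}\le C\nu\log d\,\norm V$ for $V\in\bigl\{(I-\Pi)Z(x)-\Zt_i,\ \ \Zt_i,\ \ (X\Psi^\dagger)^\top,\ \ \Pi_S\bigr\}$.
\end{enumerate}
\end{Corollary}

\begin{proof}
The matrix $Z(x)$ takes at most $(m+1)^d$ values, one for each region cut out by $m$ hyperplanes. Hence all the families below have size $e^{O(d\log d)}$.

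For (i), write $X=X'\diag(s)$, where $X'$ has the law of $X$ and the signs $s$ are independent of $(X',U)$. The family of all matrices $\Psi^\dagger Z(x)\pm e_ix_i'^\top$ does not depend on $s$. Apply Lemma~\ref{lem:signs} conditionally on $(X',U)$, with $B=X'$. By Lemma~\ref{lem:basic}, $\beta\le C\sqrt{\log d}$.

For (ii) in the independent case, write $U=U'\diag(s)$ in the same way. Each row of $\Psi$, $Z(x)$ and $\Zt_i$ is an even function of the corresponding $w_r$, so the family does not depend on $s$. Now $\beta\le C\nu\sqrt{\log d}$. In the antipodal case, rows $r$ and $r+m/2$ of each $V$ coincide, and so $UV=0$.
\end{proof}

\section{Inductive Bias with a Frozen Encoder}

If the encoder is held at $W(0)$, gradient descent converges to the minimum-norm decoder
\[
A_*=\Theta\Phi^\top,\qquad\text{where}\quad\Theta=XH^{-1}.
\]
In this section we study the network with weights $(W(0),A_*)$. Its Jacobian at a generic point is $J_*(x)=A_*(U^\top+Z(x))$.

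\subsection{The decoder ties itself to the encoder}

\begin{Lemma}\label{lem:tied}
W.h.p.\ there are $d\times d$ matrices $D=\frac{\gamma d}{n}(I+\ot(1))$ and $Q=I+\ot(1)$ such that
\begin{equation}\label{eq:decomp}
A_*=DX\Psi^\dagger+QU(I-\Pi),\qquad A_*U^\top=I-D .
\end{equation}
Moreover, $A_*=U+\ot(1)$, \ $\norm\Theta=\Ot(\rho\sqrt{n/d})$, and for all $S\subset[m]$,
\begin{equation}\label{eq:AS}
\norm{(A_*)_S}\le C\sqrt\rho+\Ot\bigl(\sqrt{(d+|S|)/m}\bigr).
\end{equation}
\end{Lemma}

\begin{Remark}
The decoder $A=U$ gives the map $\frac2mW(0)\phi(W(0)^\top x)$, which is the random weight-tied autoencoder of \cite[Section 7]{nwh}.
\end{Remark}

\begin{proof}
Define $Q=\Theta X^\top$ and $D=I-A_*U^\top$. Then $A_*=QU+\Theta\Psi^\top$, and the interpolation condition $A_*\Phi=X$ reads $A_*\Psi=DX$. Combining the two gives
\begin{equation}\label{eq:Theta}
\Theta=(DX-QU\Psi)M^{-1},
\end{equation}
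and substituting back proves \eqref{eq:decomp}.

Let $T=U(X\Psi^\dagger)^\top$. Multiply \eqref{eq:Theta} by $X^\top$, and the first identity in \eqref{eq:decomp} by $U^\top$. This yields
\[
Q(I+T)=D\Sigma,\qquad I-D=DT^\top+QU(I-\Pi)U^\top .
\]
Since $\norm{X\Psi^\dagger}^2=\norm\Sigma\le Cn/d$, Corollary~\ref{cor:signs} gives $\norm T=\Ot(\sqrt{n/m})=\ot(1)$. Eliminating $Q$,
\[
D\Bigl[I+T^\top+\Sigma(I+T)^{-1}U(I-\Pi)U^\top\Bigr]=I .
\]
By Lemma~\ref{lem:conc} and $d\ll n$, the bracket equals $\frac n{\gamma d}(I+\ot(1))$. This gives the estimate for $D$, and then $Q=D\Sigma(I+T)^{-1}=I+\ot(1)$.

It follows that $\norm{DX\Psi^\dagger}\le C\sqrt{d/n}$. Hence \eqref{eq:decomp} gives $A_*=U+\ot(1)$, and \eqref{eq:Theta} gives $\norm\Theta\le C(\sqrt{d/n}+\norm{U\Pi})=\Ot(\rho\sqrt{n/d})$. Finally,
\[
\norm{(A_*)_S}\le C\sqrt{d/n}+2\norm{U_S}+2\norm{U\Pi_S}.
\]
Split $S$ into $\lceil|S|/d\rceil$ sets of size at most $d$. Corollary~\ref{cor:signs} then shows that $\norm{U\Pi_S}^2\le\lceil|S|/d\rceil\,\Ot(d/m)$. Together with Lemma~\ref{lem:basic} this proves \eqref{eq:AS}.
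\end{proof}

\subsection{The Jacobian near a sample}

\begin{Lemma}\label{lem:jac}
Let $\bar J_i=I-\frac{\gamma d}{n}P_i+U\Zt_i$. W.h.p., for all $i$ and all generic $x\in\R^d$,
\[
\norm{J_*(x)-\bar J_i}\le\rho\Bigl(\ot(1)+C\norm{x-x_i}^{1/3}\log^{3/2}d\Bigr).
\]
\end{Lemma}

\begin{proof}
Put $V_1=\Psi^\dagger Z(x)-e_ix_i^\top$ and $V_2=(I-\Pi)Z(x)-\Zt_i$. By \eqref{eq:decomp},
\begin{equation}\label{eq:Jexact}
J_*(x)=I-DP_i+QU\Zt_i+DXV_1+QUV_2 .
\end{equation}
Let $S$ be the set of neurons whose signs at $x$ and $x_i$ differ. We have $\norm{W(0)^\top(x-x_i)}\le2\sqrt m\norm{x-x_i}$, so Lemma~\ref{lem:basic} gives $|S|\le C(m\norm{x-x_i}^{2/3}+d\log d)$. Therefore
\[
\norm{Z(x)-Z(x_i)}=2\norm{U_S}\le C\norm{x-x_i}^{1/3}\sqrt{\log d}+\ot(1).
\]
By Lemma~\ref{lem:conc}(ii) and (iv), a bound of the same form holds for $\norm{V_1}$ and $\norm{V_2}$. By Corollary~\ref{cor:signs}, the last two terms of \eqref{eq:Jexact} have total norm at most $C\rho\log d\,(\norm{V_1}+\norm{V_2})$. The same corollary gives $\norm{U\Zt_i}\le C\nu\log d$. Hence replacing $D$ by $\frac{\gamma d}{n}I$ and $Q$ by $I$ in the other terms costs $\ot(\rho)$.
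\end{proof}

The term $U\Zt_i$ is the contribution of the weight-tied error. We now identify its tangential part. By a GOE matrix we mean $(\Xi+\Xi^\top)/\sqrt2$, where $\Xi$ has independent standard Gaussian entries.

\begin{Lemma}\label{lem:goe}
In the independent case there are GOE matrices $\Gamma_i$ on $x_i^\perp$ such that w.h.p., for all $i$,
\[
P_iU\Zt_i=\frac{\sigma}{\sqrt m}\Gamma_i+\ot(\nu).
\]
\end{Lemma}

\begin{proof}
Condition on $X$ and fix $i$. Apart from the common event of Lemma~\ref{lem:basic}, each estimate below fails with probability $d^{-\omega(1)}$, so a union bound over $i$ applies. We have
\[
P_iU\Zt_i=\frac1m\sum_{r=1}^m\chi_r\,g_rg_r^\top,\qquad \chi_r=\chi(w_r^\top x_i),\quad g_r=P_iw_r .
\]
The $g_r$ are standard Gaussian in $x_i^\perp$ and independent of the $\chi_r$. The $\chi_r$ are independent and symmetric. Since $\chi$ grows polynomially, $\max_r|\chi_r|=\Ot(1)$ and $\frac1m\sum_r\chi_r^2=\sigma^2+\ot(1)$.

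Round each $\chi_r$ towards zero to a multiple $\bar\chi_r$ of $d^{-1/2}$. The sum changes by $P_iU\diag(\sgn\chi_r)V$, where $V=\diag(|\chi_r-\bar\chi_r|)U^\top P_i$ has norm at most $2d^{-1/2}$. By Lemma~\ref{lem:signs}, applied conditionally on all $|\chi_r|$ and $g_r$, this change is $\ot(\nu)$.

Among the neurons with $\bar\chi_r\ne0$, match as many as possible into pairs with opposite values, using a rule that depends only on the $\chi_r$. There are $\Ot(\sqrt d)$ values of $|\bar\chi_r|$. A value shared by $k$ neurons leaves $\Ot(\sqrt k)$ of them unmatched, by Hoeffding's inequality. By Cauchy--Schwarz, $\Ot(d^{1/4}\sqrt m)$ are unmatched in total. By Lemma~\ref{lem:basic}, they contribute $\Ot((d+d^{1/4}\sqrt m)/m)=\ot(\nu)$.

Let the $j$-th pair have weights $\pm b_j$ and vectors $g,g'$. Then $y_j=(g+g')/\sqrt2$ and $z_j=(g-g')/\sqrt2$ are independent standard Gaussian vectors, and
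\[
b_j(gg^\top-g'g'^\top)=b_j(y_jz_j^\top+z_jy_j^\top).
\]
Given the weights and the $z_j$, the matrix $\sum_jb_jy_jz_j^\top$ has independent $\mathcal N(0,\Omega)$ rows, where $\Omega=\sum_jb_j^2z_jz_j^\top$. It can therefore be written as $\Xi\,\Omega^{1/2}$ with $\Xi$ standard Gaussian. We have $\sum_jb_j^2=\frac m2(\sigma^2+\ot(1))$, so Lemma~\ref{lem:cov} gives $\Omega=\frac{m\sigma^2}2(I+\ot(1))$. Since $\norm\Xi\le3\sqrt d$, the matched neurons contribute $\sigma(\Xi+\Xi^\top)/\sqrt{2m}+\ot(\nu)$.
\end{proof}

\section{Jointly-trained Autoencoders}

We now train both layers and show that the Jacobian changes by only $\ot(\rho)$. Write
\[
\Phi(k)=\frac2{\sqrt m}\phi(W(k)^\top X),\qquad \Delta(k)=\Phi(k)-\Phi,\qquad R(k)=X-A(k)\Phi(k).
\]
With $\odot$ denoting the entrywise product, the updates are
\begin{align*}
A(k+1)&=A(k)+\eta R(k)\Phi(k)^\top,\\
W(k+1)&=W(k)+\frac{2\eta}{\sqrt m}X\Bigl[\bigl(R(k)^\top A(k)\bigr)\odot\phi'\bigl(X^\top W(k)\bigr)\Bigr].
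\end{align*}
As in \cite{nwh}, the encoder enters the convergence proof only through two Frobenius bounds:
\begin{equation}\label{eq:lip}
\begin{aligned}
\norm{W(k+1)-W(k)}_F&\le\frac{2\eta}{\sqrt m}\norm X\,\norm{A(k)}\,\norm{R(k)}_F,\\
\norm{\Phi(k+1)-\Phi(k)}_F&\le\frac2{\sqrt m}\norm X\,\norm{W(k+1)-W(k)}_F .
\end{aligned}
\end{equation}

\begin{Theorem}[Linear convergence and stability of the Jacobian]\label{thm:gd}
For either initialization, the following hold w.h.p.
\begin{enumerate}[label=(\roman*)]
\item $\norm{R(k)}_F\le(1-\eta\gamma/4)^k\sqrt n$ for all $k$, and the weights converge to a limit $(W(\infty),A(\infty))$.
\item $\norm{A(\infty)-A_*}=\ot(\rho)$ and $\norm{W(\infty)-W(0)}_F^2=\ot(m\rho^3)$. In particular, $A(\infty)=W(\infty)/\sqrt m+\ot(1)$.
\item The Jacobian $J$ of the limiting network satisfies $\norm{J(x)-J_*(x)}=\ot(\rho)$ for almost every $x\in\R^d$.
\end{enumerate}
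\end{Theorem}

The main step is a bound on the length of the trajectory. Summing the decay in (i) would give $O(\sqrt n)$, which is too large. A better bound holds because the rows of $X$ lie mostly along large eigenvalues of $H$, which is expressed by the smallness of $\Theta=XH^{-1}$.

For an eigenvalue $\lambda\in[\gamma/2,2n]$ of $H$ and $u=\eta k>0$, we have $0\le\lambda(1-\eta\lambda)^k\le\min(2n,e^{-\gamma u/4}/u)$. Comparing the sum with an integral gives
\begin{equation}\label{eq:Lambda}
\Lambda:=1+\eta\sum_{k\ge0}\norm{H(I-\eta H)^k}=O(\log d),\qquad \eta\sum_{k\ge0}\norm{H^{1/2}(I-\eta H)^k}\le C\Lambda .
\end{equation}
Define
\[
b=2\Lambda\Bigl(\norm\Theta+\frac1n\Bigr),\qquad \delta=\frac{n\,b}{m\sqrt d}.
\]
By Lemma~\ref{lem:tied}, $b=\Ot(\rho\sqrt{n/d})=\ot(1)$. Also $\delta=\ot(b)$. The iterates with a frozen encoder are $A^\circ(k)=A_*(I-(I-\eta\Phi\Phi^\top)^k)$. They satisfy $\norm{A^\circ(k)}\le\norm{A_*}\le2$ and $X-A^\circ(k)\Phi=\Theta H(I-\eta H)^k$, and they converge to $A_*$.

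\begin{Lemma}\label{lem:path}
W.h.p.\ $\eta\sum_{k\ge0}\norm{R(k)}\le b$, and for all $k$,
\[
\norm{R(k)}_F\le\Bigl(1-\frac{\eta\gamma}4\Bigr)^k\sqrt n,\qquad \norm{W(k)-W(0)}_F\le Cb\sqrt{\frac nm},\qquad\norm{A(k)-A^\circ(k)}\le C\Lambda\delta .
\]
\end{Lemma}

\begin{proof}
We prove by induction on $t$ that
\begin{equation}\label{eq:IH}
\max_{k\le t}\norm{A(k)}\le3\qquad\text{and}\qquad\eta\sum_{k<t}\norm{R(k)}\le b .
\end{equation}
The other claims are obtained along the way. The case $t=0$ is trivial, so assume \eqref{eq:IH} for some $t$.

\emph{Movement of the encoder.} The matrix $R(k)$ has $d$ rows, so $\norm{R(k)}_F\le\sqrt d\,\norm{R(k)}$. Summing \eqref{eq:lip} gives, for $k\le t$,
\[
\norm{W(k)-W(0)}_F\le Cb\sqrt{n/m},\qquad\norm{\Delta(k)}\le C\delta .
\]
In particular, the spectrum of $\Phi(k)^\top\Phi(k)$ lies in $[\gamma/3,3n]$.

\emph{Decay of the residual.} For $k<t$ we have
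\[
R(k+1)=R(k)\bigl(I-\eta\Phi(k)^\top\Phi(k)\bigr)-A(k+1)\bigl(\Phi(k+1)-\Phi(k)\bigr).
\]
By \eqref{eq:lip},
\[
\norm{R(k+1)}_F\le\Bigl(1-\frac{\eta\gamma}3+\frac{C\eta n}{md}\Bigr)\norm{R(k)}_F\le\Bigl(1-\frac{\eta\gamma}4\Bigr)\norm{R(k)}_F .
\]
Since $\norm{R(0)}_F=\sqrt n$, the stated decay holds for $k\le t$.

\emph{Comparison with the frozen iterates.} Let $E(k)=A(k)-A^\circ(k)$. Subtracting the two decoder updates and unrolling gives
\begin{equation}\label{eq:E}
E(k)=\eta\sum_{j<k}\Bigl(R(j)\Delta(j)^\top-A(j)\Delta(j)\Phi^\top\Bigr)(I-\eta\Phi\Phi^\top)^{k-1-j}.
\end{equation}
Moreover, $R(k)=\Theta H(I-\eta H)^k-E(k)\Phi-A(k)\Delta(k)$. For $k\le t$ it follows that
\[
\norm{R(k)}\le\norm\Theta\,\norm{H(I-\eta H)^k}+C\delta\eta\sum_{j<k}\norm{R(j)}\,\norm{H^{1/2}(I-\eta H)^{k-1-j}}+C\delta\Lambda .
\]
Let $k_0=\lceil C\log d/\eta\rceil$. Summing over $k\le\min(t,k_0)$ and using \eqref{eq:Lambda} and \eqref{eq:IH},
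\[
\eta\sum_{k\le\min(t,k_0)}\norm{R(k)}\le\Lambda\norm\Theta+C\delta b\Lambda+C\delta\Lambda\log d\le\frac b2+\ot(b).
\]
If the constant in $k_0$ is large enough, the geometric decay shows that the terms with $k_0<k\le t$ contribute at most $n^{-2}=o(b)$. Hence $\eta\sum_{k\le t}\norm{R(k)}\le b$. Now \eqref{eq:E} and \eqref{eq:Lambda} give $\norm{E(t+1)}\le C\delta b+C\delta\Lambda\le C\Lambda\delta$. Therefore $\norm{A(t+1)}\le3$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
The increments of both layers are summable, so (i) follows from Lemma~\ref{lem:path}. By the same lemma, Assumption~\ref{as:m} and $\rho\ge d/n$,
\[
\norm{A(\infty)-A_*}=\Ot\Bigl(\frac{n^{3/2}}{md}\Bigr)\rho=\ot(\rho),\qquad
\frac{\norm{W(\infty)-W(0)}_F^2}{m}=\Ot\Bigl(\frac{n^2\rho^2}{m^2d}\Bigr)=\Ot\Bigl(\frac{n^3}{m^2d^2}\Bigr)\rho^3=\ot(\rho^3).
\]
Together with $A_*=U+\ot(1)$, this proves (ii).

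For (iii), take $x$ off the kinks of both networks. By homogeneity we may assume $\norm x=1$. Let $S$ be the set of neurons whose signs at $x$ under $W(0)$ and $W(\infty)$ differ. By (ii) and Lemma~\ref{lem:basic}, $|S|\le\ot(m\rho)+Cd\log d$. Since $d/m\ll d/n\le\rho$, we get $(d+|S|)/m=\ot(\rho)$. Therefore $\norm{U_S}=\ot(\sqrt\rho)$, and $\norm{(A_*)_S}\le C\sqrt\rho$ by \eqref{eq:AS}. In the formula
\[
J(x)=\frac2{\sqrt m}A(\infty)\diag\bigl(\phi'(W(\infty)^\top x)\bigr)W(\infty)^\top,
\]
replace the two outer factors, and then the middle one, by their counterparts in $J_*(x)$. This gives
\[
\norm{J(x)-J_*(x)}\le C\norm{A(\infty)-A_*}+\frac C{\sqrt m}\norm{W(\infty)-W(0)}+2\norm{(A_*)_S}\,\norm{U_S}=\ot(\rho).\qedhere
\]
\end{proof}

\section{The Width Threshold}

From now on, $f$ and $F$ refer to the limit of joint training.

\begin{Theorem}[Sharp threshold, independent case]\label{thm:threshold}
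Suppose Assumptions \ref{as:n} and \ref{as:m} hold and the neurons are initialized independently. For every fixed $\epsilon\in(0,1)$ there is $c>0$ such that the following hold w.h.p., simultaneously for all $i\in[n]$.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge(1+\epsilon)m_*$, then $x_i$ is an attractor. More precisely, every unit vector $x$ with $\angle(x,x_i)\le\arctan(\log^{-5}d)$ satisfies
\begin{equation}\label{eq:recall}
\tan\angle(F^t(x),x_i)\le\Bigl(1-\frac{cd}n\Bigr)^t\tan\angle(x,x_i)\qquad\text{for all }t\ge0,
\end{equation}
and $F^t(x)\to x_i$.
\item If $m\le(1-\epsilon)m_*$, then every Jacobian of $F$ at $x_i$ has at least $cd$ eigenvalues of modulus greater than one. Moreover, there are an integer $t$ and unit vectors $x\ne x_i$, arbitrarily close to $x_i$, such that $\norm{F^t(x)-x_i}\ge d^{\omega(1)}\norm{x-x_i}$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:kink}
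If $x_i$ is not on a kink of the trained network, then $F$ is smooth near $x_i$, and (b) implies that $x_i$ is not an attractor. We do not rule out that joint training places a kink exactly at a sample. For such a sample (b) holds as stated, but we do not prove that the magnified errors never shrink again. If only the decoder is trained, the same proof applies with $J=J_*$, and almost surely no sample is on a kink. In that case no sample is an attractor below the threshold.
\end{Remark}

We work in the chart that sends $v\in x_i^\perp$ to the direction of $x_i+v$. There $\norm v$ is the tangent of the angle to $x_i$, and $F$ becomes
\[
F_i(v)=\frac{P_if(x_i+v)}{x_i^\top f(x_i+v)}
\]
as long as the denominator is positive. Define a symmetric operator on $x_i^\perp$ by
\[
L_i=\Bigl(1-\frac{\gamma d}n\Bigr)I+\frac\sigma{\sqrt m}\Gamma_i .
\]
Here $\Gamma_i$ is given by Lemma~\ref{lem:goe} in the independent case, and $\Gamma_i=0$ in the antipodal case.

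\begin{Lemma}\label{lem:chart}
For either initialization, w.h.p.\ the following hold for all $i$. Every Jacobian of $F$ at $x_i$ equals $L_i+\ot(\rho)$. For $v\in x_i^\perp$ with $\norm v\le\log^{-5}d$, the denominator of $F_i(v)$ is positive and
\[
\norm{F_i(v)-L_iv}\le\rho\Bigl(\ot(1)+C\norm v^{1/3}\log^{3/2}d\Bigr)\norm v=o(\rho)\norm v .
\]
\end{Lemma}

\begin{proof}
Let $\zeta(r)=\ot(1)+Cr^{1/3}\log^{3/2}d$. By Lemma~\ref{lem:jac} and Theorem~\ref{thm:gd}, $\norm{J(x)-\bar J_i}\le\rho\,\zeta(r)$ almost everywhere in the ball of radius $r$ around $x_i$. Also $P_i\bar J_iP_i=L_i+\ot(\rho)$. This follows from Lemma~\ref{lem:goe} in the independent case, and from $U\Zt_i=0$ in the antipodal case. Letting $r\to0$ proves the first claim.

Since $f$ is continuous and piecewise linear, the map $x\mapsto f(x)-\bar J_ix$ is $\rho\,\zeta(r)$-Lipschitz on that ball. As $f(x_i)=x_i$, we obtain
\[
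\norm{f(x_i+v)-x_i-\bar J_iv}\le\rho\,\zeta(\norm v)\norm v .
\]
Finally, $|x_i^\top\bar J_iv|=|x_i^\top U\Zt_iv|\le C\nu\log d\,\norm v$. So the denominator of $F_i(v)$ is $1+O(\rho\log d\,\norm v)$. Dividing by it adds an error $O(\rho\log d\,\norm v^2)$, which is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By Lemma~\ref{lem:wigner} and a union bound, the extreme eigenvalues of every $L_i$ are
\[
1-\frac{\gamma d}n\pm(2+o(1))\sigma\nu .
\]
By \eqref{eq:constants}, the ratio of the two competing terms is
\[
\frac{2\sigma\nu}{\gamma d/n}=\sqrt{\frac{m_*}m}.
\]

(a) Here $\rho=O(d/n)$ and $\norm{L_i}\le1-2cd/n$ for some $c>0$. By Lemma~\ref{lem:chart}, $\norm{F_i(v)}\le(1-cd/n)\norm v$ whenever $\norm v\le\log^{-5}d$. Iterating gives \eqref{eq:recall}.

(b) Here $\rho=O(\nu)$. Let $J$ be any Jacobian at any sample $x_i$, and put
\[
\widehat J=\frac{J-(1-\gamma d/n)I}{\sigma\nu}=\frac{\Gamma_i}{\sqrt d}+\ot(1).
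\]
This matrix need not be symmetric, so we argue through moments. Its antisymmetric part is $\ot(1)$, so its eigenvalues have imaginary parts $\ot(1)$. They are also bounded. For each fixed $k$, the normalized traces of $\widehat J^{\,k}$ and $(\Gamma_i/\sqrt d)^k$ differ by $o(1)$. Hence the real parts of the eigenvalues of $\widehat J$ have the same limiting moments as the eigenvalues of $\Gamma_i/\sqrt d$. Their empirical distribution therefore converges to the semicircle law on $[-2,2]$, uniformly in $i$ and $J$.

It follows that at least $cd$ eigenvalues of $\widehat J$ have real part greater than $2\sqrt{1-\epsilon}$. Since $\gamma d/n\le2\sqrt{1-\epsilon}\,\sigma\nu$, the corresponding eigenvalues of $J$ have real part greater than one.

For the last claim, let $\lambda=\norm{L_i}\ge1+c\nu$ be the top eigenvalue of $L_i$. By Lemma~\ref{lem:chart} there is $0<\zeta=\ot(1)$ such that $\norm{F_i(v)-L_iv}\le\zeta\nu\norm v$ for all sufficiently small $v$. Let $t=\lfloor0.4/(\zeta\nu)\rfloor$, and let $v$ be a sufficiently short top eigenvector of $L_i$. By induction on the number of steps,
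\[
\norm{F_i^t(v)-\lambda^tv}\le\bigl((\lambda+\zeta\nu)^t-\lambda^t\bigr)\norm v\le(e^{0.4}-1)\lambda^t\norm v\le\tfrac12\lambda^t\norm v .
\]
So the error is magnified by at least $\lambda^t/2\ge e^{c/\zeta}$, which exceeds every fixed power of $d$.
\end{proof}

\section{Antipodal Autoencoders}

The instability in Theorem~\ref{thm:threshold} comes from the error that independent neurons make in representing the identity. An antipodal pair represents a linear function exactly, because $\phi(z)-\phi(-z)=z$. This device is known from the ``looks linear'' initialization of Balduzzi et al.\ \cite{balduzzi}, which was introduced to train deep networks. Here it removes the threshold. We impose the pairing only at initialization.

\begin{Theorem}[Antipodal case]\label{thm:antipodal}
Suppose Assumptions \ref{as:n} and \ref{as:m} hold and the initialization is antipodal. Then w.h.p.\ the conclusion of Theorem~\ref{thm:threshold}(a) holds for every sample, with any fixed $c\in(0,\gamma)$. In particular, if $d\ll n\ll d^2$, then any width $n\ll m\le d^{O(1)}$ suffices.
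\end{Theorem}

\begin{proof}
Now $\rho=d/n$ and $L_i=(1-\gamma d/n)I$. Lemma~\ref{lem:chart} gives $\norm{F_i(v)}\le(1-(\gamma-o(1))d/n)\norm v$ for $\norm v\le\log^{-5}d$, and we iterate. If $n\le d^2$, then $n^{3/2}/d\le n$, so the lower bound in Assumption~\ref{as:m} reduces to $n\ll m$.
\end{proof}

A standard dimension count shows that this width is optimal up to a factor $d^{o(1)}$, whatever the training method.

\begin{Lemma}\label{lem:count}
If $2md<n(d-1)$, then almost surely no choice of $W,A\in\R^{d\times m}$ makes all $n$ samples attractors of $F$.
\end{Lemma}

\begin{proof}
An attractor is an isolated fixed point. Consider the set of all $(W,A,x_1,\dots,x_n)$ such that each $x_i$ is an isolated fixed point of $F$. It is defined by a first-order formula over the reals, so it is semialgebraic. Its fiber over each $(W,A)$ is discrete and semialgebraic, hence finite. The set therefore has dimension at most $2md$, and so does its projection to the sample coordinates (see \cite{bcr} for these facts). This projection is a null set in the product of $n$ spheres, which has dimension $n(d-1)$.
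\end{proof}

\appendix

\section{Useful Facts}

\begin{Lemma}\label{lem:basic}
For either initialization, w.h.p.:
\begin{enumerate}[label=(\roman*)]
\item $\norm X^2\le2n/d$, \ $\max_{i\ne j}|x_i^\top x_j|\le C\sqrt{\log d/d}$, \ and $\norm{X_S}\le C\sqrt{\log d}$ whenever $|S|\le d$;
\item $\norm U\le2$, \ and $\norm{U_S}^2\le C(d+|S|)\log d/m$ for all $S\subset[m]$;
\item for every unit $x$ and every $y\in\R^m$, the vectors $W(0)^\top x$ and $W(0)^\top x+y$ differ in sign in at most $C(m^{2/3}\norm y^{2/3}+d\log d)$ coordinates.
\end{enumerate}
\end{Lemma}

\begin{proof}
A $d\times k$ matrix whose columns are independent copies of $\sqrt d\,x_1$ or of $w_1$ has norm at most $\sqrt k+C\sqrt d+t$, with probability at least $1-2e^{-ct^2}$ \cite[Theorem 5.39]{versh}. Also, $\sqrt d\,x_i^\top x_j$ is sub-Gaussian. Union bounds give (i) and (ii).

Slabs in $\R^d$ have VC dimension $O(d)$. By the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl}, w.h.p.\ the empirical measure of every slab is at most twice its probability plus $Cd\log m/m$. Hence
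\[
\#\{r:|w_r^\top x|\le\tau\}\le2m\tau+Cd\log d
\]
for all unit $x$ and all $\tau>0$. A sign change at $r$ requires $|w_r^\top x|\le\tau$ or $|y_r|>\tau$. The latter holds for at most $\norm y^2/\tau^2$ indices. Taking $\tau^3=\norm y^2/m$ proves (iii). In the antipodal case, apply these arguments to the first $m/2$ neurons.
\end{proof}

\begin{Lemma}\label{lem:cov}
Let $\xi_1,\dots,\xi_N$ be independent random vectors of dimension $d^{O(1)}$, and let $1\le K\le N\le d^{O(1)}$. Suppose that $\norm{\E\xi_r\xi_r^\top}=\Ot(1)$, and that $(\E\norm{\xi_r}^k)^{1/k}\le k^C\,\Ot(\sqrt K)$, uniformly in $r$ and $k\ge2$. Then with probability $1-d^{-\omega(1)}$,
\[
\Bigl\lVert\frac1N\sum_r\bigl(\xi_r\xi_r^\top-\E\xi_r\xi_r^\top\bigr)\Bigr\rVert=\Ot\bigl(\sqrt{K/N}\bigr).
\]
\end{Lemma}

\begin{proof}
By Markov's inequality with $k=\log^2d$, we have $\norm{\xi_r}^2=\Ot(K)$ outside an event of probability $d^{-\omega(1)}$. Truncating at this level changes the second moments by $d^{-\omega(1)}$. The centered truncated summands have norm $\Ot(K)$ and total variance $\Ot(NK)$. The claim follows from the matrix Bernstein inequality \cite[Theorem 1.4]{tropp12}.
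\end{proof}

\begin{Lemma}[\cite{tropp16}]\label{lem:psd}
For independent positive semi-definite $p\times p$ random matrices $T_j$,
\[
\E\Bigl\lVert\sum_jT_j\Bigr\rVert\le2\Bigl\lVert\sum_j\E T_j\Bigr\rVert+C\log(2p)\,\E\max_j\norm{T_j}.
\]
\end{Lemma}

\begin{Lemma}[{\cite[Chapter 2]{agz}}]\label{lem:wigner}
Let $\Gamma$ be a $p\times p$ GOE matrix and fix $\epsilon>0$. For large $p$, the following hold with probability at least $1-e^{-cp}$, where $c=c(\epsilon)>0$. The extreme eigenvalues of $\Gamma/\sqrt p$ are within $\epsilon$ of $\pm2$. Its spectral distribution function is uniformly within $\epsilon$ of that of the semicircle law on $[-2,2]$.
\end{Lemma}

\section{Concentration of the Features}\label{app:conc}

\subsection{Infinite width}

Let $\mathcal H=L^2(\mathcal N(0,I_d))$, and for unit $x$ let $\psi_x\in\mathcal H$ be the function $w\mapsto|w^\top x|$. Define $\Psi_\infty:\R^n\to\mathcal H$ by $\Psi_\infty a=\sum_ja_j\psi_{x_j}$. Its Gram matrix is $M_\infty=\Psi_\infty^*\Psi_\infty=(\kappa(x_i^\top x_j))_{ij}$. For $u\perp x_i$ put
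\[
z_{i,u}(w)=\sgn(w^\top x_i)\,w^\top u,\qquad\tilde z_{i,u}(w)=\chi(w^\top x_i)\,w^\top u .
\]

\begin{Lemma}\label{lem:inf}
W.h.p.\ over $X$:
\begin{enumerate}[label=(\roman*)]
\item $M_\infty\succeq(\gamma-\ot(1))I$ and $XM_\infty^{-1}X^\top=\frac n{\gamma d}(I+\ot(1))$;
\item for each $i$ there is $B_i\in\R^{n\times d}$, with $B_ix_i=0$ and $\norm{B_i}=\ot(1)$, such that for all unit $u\perp x_i$,
\[
\norm{z_{i,u}-\tilde z_{i,u}-\Psi_\infty B_iu}=\ot(1),\qquad\norm{M_\infty^{-1/2}\Psi_\infty^*\tilde z_{i,u}}=\ot(1).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: low and high degrees.} Let $Y_{ka}$, $1\le a\le N_k$, be spherical harmonics of degree $k$, orthonormal for the uniform probability measure. The dimension $N_k$ is nondecreasing in $k$, and of order $d^k$ for fixed $k$. The addition formula states that $\sum_aY_{ka}(x)Y_{ka}(y)=N_kG_k(x^\top y)$. Here the Gegenbauer polynomial $G_k$ satisfies $G_k(1)=1$ and $G_k'(1)=k(k+d-2)/(d-1)$.

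Put $v_{ka}=\E_x[Y_{ka}(x)\psi_x]\in\mathcal H$. By the Funk--Hecke formula, $\langle\psi_x,v_{ka}\rangle=\lambda_kY_{ka}(x)$ for some $\lambda_k$. Hence the $v_{ka}$ are orthogonal, with $\norm{v_{ka}}^2=\lambda_k$ and $\sum_k\lambda_kN_k=1$. Also $\lambda_k=0$ for odd $k$. Define
\[
p_x=\sum_{k\le\ell}\sum_aY_{ka}(x)v_{ka},\qquad q_x=\psi_x-p_x .
\]
Then $\langle p_x,q_y\rangle=0$ and $\langle q_x,q_y\rangle=\kappa_>(x^\top y)$, where $\kappa_>=\kappa-\mathcal P\kappa$. Here $\mathcal P$ is the orthogonal projection onto polynomials of degree at most $\ell$, in $L^2$ of the law of $x_1^\top x_2$. Moreover,
\begin{equation}\label{eq:covq}
\norm{\E_x\,q_x\otimes q_x}=\max_{k\ge\ell+2}\lambda_k\le\frac1{N_{\ell+2}}\le Cd^{-\ell-2}.
\end{equation}

Let $\tau(t)=\sum_{k>\ell}c_k^2t^k$, so that $\kappa_>=\tau-\mathcal P\tau$. On $[-1,1]$ we have $|\tau(t)|\le|t|^{\ell+2}$ and $|\tau'(t)|\le|t|^{\ell+1}$. Thus $\mathcal P\tau$ has $L^2$ norm $O(d^{-(\ell+2)/2})$. The moments of $\sqrt d\,x_1^\top x_2$ converge to the Gaussian moments, so the Gram matrix of the monomials $(\sqrt d\,t)^k$, $k\le\ell$, has a bounded inverse. The coefficient of $t^k$ in $\mathcal P\tau$ is therefore $O(d^{(k-\ell-2)/2})$. Consequently $\kappa_>(1)=\gamma+O(1/d)$ and $(\mathcal P\tau)'(1)=O(1/d)$, and
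\begin{equation}\label{eq:kappa}
|\kappa_>(t)|\le C(|t|+d^{-1/2})^{\ell+2},\qquad|\kappa_>'(t)|\le C(|t|+d^{-1/2})^{\ell+1}.
\end{equation}

\emph{Step 2: the high-degree Gram matrix.} Let $K=(\kappa_>(x_i^\top x_j))_{ij}$, let $K^\circ$ be its off-diagonal part, and put $\theta=n/d^{\ell+2}=\ot(1)$. We use the decoupling argument of \cite[Section 5.5]{versh}. Averaging over a uniformly random subset $S\subset[n]$ gives $\E\norm{K^\circ}\le4\max_S\E\norm{K_{S,S^c}}$.

Fix $S$ and condition on the samples in $S^c$. The rows of $K_{S,S^c}$ are then independent. By \eqref{eq:covq}, each row has second moment matrix at most $Cd^{-\ell-2}K_{S^c,S^c}$. By \eqref{eq:kappa}, $\E\max_{i\ne j}K_{ij}^2=\Ot(d^{-\ell-2})$. Apply Lemma~\ref{lem:psd} to the outer products of the rows, and then take expectations:
\[
\bigl(\E\norm{K^\circ}\bigr)^2\le16\max_S\E\norm{K_{S,S^c}}^2\le C\theta\bigl(1+\E\norm{K^\circ}\bigr)+\Ot(\theta).
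\]
Hence $\E\norm{K^\circ}=\Ot(\sqrt\theta)$. By Markov's inequality, w.h.p.\ $\norm{K^\circ}\le\theta^{1/4}$, and so $K=\gamma I+\ot(1)$.

\emph{Step 3: proof of (i).} Let $Y(x)\in\R^N$ list the harmonics of even degree at most $\ell$, so that $N=O(d^\ell)$. Put $\mathbf Y=[Y(x_1),\dots,Y(x_n)]$. The vector $(\sqrt d\,x,Y(x))$ has second moment matrix $I$ and squared norm $d+N\ll n$. By Lemma~\ref{lem:cov},
\[
\frac dnXX^\top=I+\ot(1),\qquad\frac1n\mathbf Y\mathbf Y^\top=I+\ot(1),\qquad\frac{\sqrt d}nX\mathbf Y^\top=\ot(1).
\]
If $\Pi_Y$ is the projection onto the row space of $\mathbf Y$, it follows that $\norm{X\Pi_Y}^2=\ot(n/d)$.

We have $M_\infty=M_\le+K$, where the Gram matrix $M_\le$ of the $p_{x_j}$ is positive semi-definite with range in that row space. By Step 2, $M_\infty\succeq(\gamma-\ot(1))I$ and $M_\infty^{-1}=(M_\le+\gamma I)^{-1}+\ot(1)$. Now (i) follows from
\[
\gamma^{-1}(I-\Pi_Y)\preceq(M_\le+\gamma I)^{-1}\preceq\gamma^{-1}I .
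\]

\emph{Step 4: proof of (ii).} Let $\partial_u$ denote the derivative at $x=x_i$ along the great circle with unit tangent $u$. By dominated convergence, $\partial_u\psi=z_{i,u}$ in $\mathcal H$. We use the following fact: if a polynomial map $x\mapsto a_x$ into a Hilbert space satisfies $\langle a_x,a_y\rangle=g(x^\top y)$ on the sphere, with $g$ a polynomial, then $\norm{\partial_ua}^2=g'(1)$.

Let $\hat p_x(w)=\sum_{k\le\ell}c_kh_k(w^\top x)$, so that $\partial_u\hat p=z_{i,u}-\tilde z_{i,u}$. The map $\psi-\hat p$ has kernel $\tau$. Since $\hat p_x$ is a polynomial in $x$ of degree at most $\ell$, the part of $\psi-\hat p$ of harmonic degree at most $\ell$ is $p-\hat p$. As in Step 1, this part has kernel $\mathcal P\tau$. Therefore
\begin{equation}\label{eq:swap}
\norm{\partial_up-(z_{i,u}-\tilde z_{i,u})}^2=\norm{\partial_uq-\tilde z_{i,u}}^2=(\mathcal P\tau)'(1)=O(1/d).
\end{equation}

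Define $B_iu=\mathbf Y^\top(\mathbf Y\mathbf Y^\top)^{-1}\partial_uY$ for $u\perp x_i$, and $B_ix_i=0$. By the addition formula, $\norm{\partial_uY}^2\le CN$. Hence $\norm{B_i}\le C\sqrt{N/n}=\ot(1)$. The vector $p_x$ is a linear function of $Y(x)$, and $\mathbf YB_iu=\partial_uY$. Thus
\[
\Psi_\infty B_iu=\partial_up+\sum_j(B_iu)_j\,q_{x_j}.
\]
The last sum has norm at most $\norm K^{1/2}\norm{B_i}=\ot(1)$. With \eqref{eq:swap}, this proves the first estimate in (ii).

For $j\ne i$, the $j$-th entry of $\Psi_\infty^*\partial_uq$ is $\kappa_>'(x_j^\top x_i)\,x_j^\top u$. The $i$-th entry vanishes because $\norm{q_x}$ is constant. By \eqref{eq:kappa} and Lemma~\ref{lem:basic},
\[
\norm{\Psi_\infty^*\partial_uq}\le\Ot(d^{-(\ell+1)/2})\norm X=\Ot(\sqrt\theta).
\]
The second estimate now follows from (i) and \eqref{eq:swap}, because $M_\infty^{-1/2}\Psi_\infty^*$ has norm one.
\end{proof}

\subsection{Finite width -- Proof of Lemma \ref{lem:conc}}

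\begin{proof}
Condition on data satisfying Lemmas \ref{lem:basic}(i) and \ref{lem:inf}, and fix $i$. Let $\xi(w)$ be the vector with the four blocks
\[
w,\qquad M_\infty^{-1/2}|X^\top w|,\qquad\chi(w^\top x_i)P_iw,\qquad(\sgn-\chi)(w^\top x_i)P_iw-B_i^\top|X^\top w| .
\]
The matrix with rows $\xi(w_r)^\top/\sqrt m$ is
\begin{equation}\label{eq:blocks}
\bigl[\,U^\top,\ \ \Psi M_\infty^{-1/2},\ \ \Zt_i,\ \ Z(x_i)P_i-\Zt_i-\Psi B_i\,\bigr].
\end{equation}
By Lemma~\ref{lem:inf}, the diagonal blocks of $\E\xi\xi^\top$ are $I$, $I$, $\sigma^2P_i$ and $\ot(1)$, and its $(2,3)$ block is $\ot(1)$. The first block of $\xi$ is odd in $w$ and the others are even, so the $(1,2)$ block is zero. Moreover, $\norm{\xi(w)}\le C(\sqrt{n/d}+|w^\top x_i|^\ell)\norm w$.

In the independent case, Lemma~\ref{lem:cov} with $K=n$ shows that the Gram matrix of \eqref{eq:blocks} equals $\E\xi\xi^\top+\Ot(\sqrt{n/m})$. By a union bound this holds for all $i$. In the antipodal case, the Gram matrix is the empirical second moment of the first $m/2$ neurons, with the blocks between the odd and even parts replaced by zero. So the same estimate holds, and in addition $U\Psi=0$.

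We now read off the claims. The $(2,2)$ block shows that $M$ lies between $(1\pm\ot(1))M_\infty$ in the semi-definite order. This gives the bound on $M$ in (ii), and also (iii). The $(1,1)$ and $(1,2)$ blocks then give (i). Next,
\[
\Phi=\bigl[\,U^\top,\ \Psi M_\infty^{-1/2}\,\bigr]\begin{bmatrix}X\\ M_\infty^{1/2}\end{bmatrix},
\]
so $H$ lies between $(1\pm\ot(1))(X^\top X+M_\infty)$. Since $\norm{M_\infty}\le n$, this completes (ii).

The $(3,3)$, $(2,3)$ and $(4,4)$ blocks give, respectively,
\[
\norm{\Zt_i}\le2,\qquad \Pi\Zt_i=\ot(1),\qquad Z(x_i)P_i=\Zt_i+\Psi B_i+\ot(1).
\]
Since $Z(x_i)x_i=\Psi e_i$, we conclude that
\[
Z(x_i)=\Psi\bigl(e_ix_i^\top+B_i\bigr)+(I-\Pi)\Zt_i+\ot(1).
\]
Multiplying on the left by $\Psi^\dagger$, and then by $I-\Pi$, proves (iv).
\end{proof}

\end{document}
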